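# Predictor–corrector algorithms for sufficient linear complementarity problems with complexity independent of the accuracy and the bit length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve sufficient horizontal linear complementarity problems exactly, in real arithmetic with square roots, within bounds that involve neither an accuracy nor the bit length of the data. From a strictly feasible point, the first algorithm needs $O(n^2\sqrt{1+\chi}\,\log^2(n+\chi))$ Newton systems and $O(n^5\log n\,\log(2+\chi))$ linear programs, where $\chi$ is the handicap. The second needs no starting point. It solves $n^{O(1)}$ linear programs, however large the handicap is, and performs $n^{O(1)}\sqrt{1+\chi^*}$ further operations, where $\chi^*\le\chi$ is the handicap optimized over diagonal rescalings. With a recently announced strongly polynomial method for linear programming, its total cost is $n^{O(1)}\sqrt{1+\chi^*}$. Neither algorithm is given the handicap. A third variant is polylogarithmic in a given bound on $\chi$ when it is also given a partition of the indices into a fixed number of blocks of bounded handicap.

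*Keywords:* Linear complementarity problem; Interior-point method; Predictor–corrector algorithm; Handicap; Strongly polynomial complexity

## 1. Introduction

Interior point methods (IPMs) in the tradition of Karmarkar [6] reduce a gap at a guaranteed linear rate. Their iteration bounds therefore contain a factor $L$. This is $\log((x^0)^Ts^0/\epsilon)$ for an $\epsilon$-approximate solution, and the bit length of the input for an exact one.

For the linear complementarity problem (LCP) there is a second parameter, the handicap $\chi$. Kojima et al. [7] introduced the classes $P_*(\kappa)$ and obtained $O((1+\chi)\sqrt nL)$ iterations. Miao [10] reached this bound with a predictor–corrector method. Liu, Liu and Liu [8] proved that two Mehrotra-type algorithms for the sufficient horizontal LCP (HLCP) stop after $O((1+\chi)nL)$ iterations without knowing $\chi$. Potra [11] obtained $O((1+\chi)\sqrt nL)$ in a wide neighborhood. Recently Ma, Végh and Vladu [9] showed that
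$$O\big(\min\{\sqrt n(1+\chi),\ n^{9/8}\sqrt{1+\chi}\}\big)$$
Newton steps reduce the gap by a constant factor. E.-Nagy and Végh [4] replaced $\chi$ by the optimized handicap $\chi^*$, and the two results combine to a running time of $\sqrt{1+\chi^*}\,\mathrm{poly}(n,L)$ [9]. All these bounds contain $L$.

For linear programming (LP), Tardos [15], Vavasis and Ye [17] and Dadush et al. [3] gave bounds that depend only on the constraint matrix. Cui et al. [2] extended Tardos's theorem to separable convex quadratic programs. The preprint [19] gives a strongly polynomial LP algorithm, and credits the first one for arbitrary real data to OpenAI.

We remove $L$ for sufficient HLCPs and keep the square-root dependence on the handicap. Our predictor and corrector consist of LPs. Newton steps serve only as a safeguard, which is called $O(n)$ times in a run. The main result, Theorem 3, solves every sufficient HLCP with $O(n^{13}\log^3n)$ LPs and $n^{O(1)}\sqrt{1+\chi^*}$ further real operations. Thus the number of LPs does not depend on the handicap at all. We do not lower the exponent $1/2$ in general, but Theorem 4 replaces the square root by a polylogarithm under a block assumption.

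Several ingredients have precedents.

- Returning either a solution or evidence of a large handicap follows Illés et al. [5].
- The corrector uses coordinatewise maxima, as does the max central path of [1].
- Lemma 4 is a nonlinear analogue of a lemma of Goemans (see [12]). Its pigeonhole proof is in the manner of Strassen [14], and a similar count of scales appears in [20].
- Learning a rescaling from failed runs, and reducing a violating vector to two basic ones, are ideas of [4]. The graph of ratios is modelled on [3].
- The square-root rate is due to [9]. We give a different proof because we need a certificate when a step fails.

We write $xs$ for the componentwise product, $e$ for the all-ones vector, $e_i$ for a unit vector and $\|\cdot\|$ for the 2-norm. We assume $n\ge2$, the case $n=1$ being trivial.

Section 2 states the problem. Section 3 presents and analyzes the basic algorithm. Section 4 adds rescaling and removes the starting point. Section 5 treats block structure, and Section 6 concludes.

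## 2. The sufficient horizontal linear complementarity problem

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The HLCP asks for $z=(x,s)$ with
$$xs=0,\qquad Qx+Rs=b,\qquad (x,s)\ge0. \tag{1}$$
Put $A=[Q\ R]$ and $\mathcal L=\ker A$, and let
$$\mathcal F=\{z\ge0:Az=b\},\qquad \mathcal F^0=\{z>0:Az=b\}.$$
For $i\in\{1,\dots,2n\}$, let $\bar i=i\pm n$ be the complementary index. For vectors in $\mathbb R^{2n}$ we write
$$w(z)=xs,\qquad g(z)=x^Ts,\qquad \langle z,z'\rangle=x^Ts'+s^Tx'.$$

For $\zeta=(u,v)$, let $\pi_+(\zeta)$ be the sum of the positive products $u_iv_i$, and let $\pi_-(\zeta)$ be the absolute value of the sum of the negative ones. The pair $(Q,R)$ is $P_*(\kappa)$ if $\pi_-\le(1+4\kappa)\pi_+$ on $\mathcal L$. It is *sufficient* if this holds for some $\kappa\ge0$ (cf. [16]), and the least such $\kappa$ is the *handicap* $\chi$. We assume throughout that $(Q,R)$ is sufficient.

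An *$H$-witness* is a vector $\zeta\in\mathcal L$ with $\pi_-(\zeta)>H\pi_+(\zeta)$. None exists if $H\ge1+4\chi$.

For $d>0$, replacing $s$ by $ds$ and $R$ by $R\,\mathrm{diag}(d)^{-1}$ gives an equivalent problem in which $u_iv_i$ becomes $d_iu_iv_i$. The infimum of the handicap over these rescalings is the *optimized handicap* $\chi^*$ [4].

Sufficiency implies
$$(u,v)\in\mathcal L,\quad uv\le0\quad\Longrightarrow\quad uv=0. \tag{2}$$
Hence, for $\sigma,\xi>0$, the *Newton system*
$$Qu+Rv=0,\qquad \sigma u+\xi v=a \tag{3}$$
is nonsingular. In particular, $A$ has rank $n$.

An *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. We make no claim about the bit size of intermediate results. LPs are counted separately, and each has $O(n)$ variables and constraints. We take their optimal solutions to be vertices, which Gaussian elimination ensures in $n^{O(1)}$ operations.

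## 3. The predictor–corrector algorithm and convergence analysis

### 3.1. The predictor–corrector algorithm

Fix $\hat z\in\mathcal F^0$ and a trial value $H\ge1$, and put
$$\Gamma=2^{18}n^8H^2,\qquad \delta=\frac1{32n\sqrt H}.$$
In this section "witness" means $H$-witness.

*Rounding.* Given $z\in\mathcal F$, minimize $\sum_{z_i>0}y_i/z_i$ over those $y\in\mathcal F$ that vanish wherever $z$ does. The result $\mathrm{rd}(z)$ is a vertex of $\mathcal F$, and
$$\mathrm{rd}(z)\le2nz,\qquad g(\mathrm{rd}(z))\le4n^2g(z). \tag{4}$$

*Corrector.* Given $y\in\mathcal F$ with $\nu=g(y)>0$, start from
$$z=(1-\theta)y+\theta\hat z,\qquad \theta=\frac{\nu}{\nu+\langle y,\hat z\rangle+g(\hat z)}.$$
Then $z\in\mathcal F^0$ and $g(z)\le2\nu$. Maximize each of the $2n$ coordinates over the polytope
$$\mathcal B(z)=\{z'\in\mathcal F:\ z'_iz_{\bar i}\le8\nu\ \text{ for all } i\}.$$
Let $p$ be the average of the maximizers, and let $W=\max_iw_i(p)$. If $W\le256n^2\nu$, output $p$. Otherwise replace $z$ by $(1-\theta)z+\theta p$ with $\theta=\frac1n\sqrt{\nu/W}$, and repeat the maximization.

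*Predictor.* Given positive iterates $z^{k-1}$ and $z^k$, let $J_k$ contain, from each complementary pair, one index with the smaller ratio $z^k_i/z_i^{k-1}$. The predictor solves
$$\min\Big\{\sum_{i\in J_k}z_i/z_i^k:\ z\in\mathcal F,\ z\le\Gamma^2z^k\Big\}. \tag{5}$$

**Algorithm 1.**
Input: $H\ge1$ and $\hat z\in\mathcal F^0$. Set $y^0=\mathrm{rd}(\hat z)$ and $k=0$.

**Step 1.** Set $\nu_k=g(y^k)$. If $\nu_k=0$, return $y^k$.

**Step 2.** Let $z^k$ be the output of the corrector for $y^k$. If $\min_iw_i(z^k)<\nu_k/\Gamma$, return the witness of Lemma 3. If $z^k-z^j$ is a witness for some $j<k$, return it.

**Step 3.** If $k\ge1$, solve (5) and round the solution to a vertex $y$. If $g(y)\le\Gamma^{-12}\nu_k$, set $y^{k+1}=y$ and go to Step 5.

**Step 4** (safeguard). Apply Corollary 1(ii) to $z^k$ with $\nu=\nu_k$. If it gives a witness, return it. Otherwise round the resulting point to obtain $y^{k+1}$.

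**Step 5.** Increase $k$ by one and go to Step 1.

### 3.2. Complexity of Algorithm 1

We treat the safeguard first, then the corrector, and finally the number of iterations.

**Lemma 1.** *Let $H\ge1$.*

*(i) If $z,z'\in\mathcal F$ and $z-z'$ is not a witness, then $\langle z,z'\rangle\le H(g(z)+g(z'))$.*

*(ii) If $\sigma,\xi>0$, $\sigma u+\xi v=a$ and $\pi_-(u,v)\le H\pi_+(u,v)$, then*
$$\sum_i\Big(\frac{\sigma_i}{\xi_i}u_i^2+\frac{\xi_i}{\sigma_i}v_i^2\Big)\le H\sum_i\frac{a_i^2}{\sigma_i\xi_i}.$$

**Proof.** (i) For $z-z'$ we have $\pi_+\le g(z)+g(z')$ and $\langle z,z'\rangle=g(z)+g(z')+\pi_--\pi_+$. Now use $\pi_--\pi_+\le(H-1)\pi_+$.

(ii) Let $E$ be the sum on the right. Since $u_iv_i\le a_i^2/(4\sigma_i\xi_i)$, we have $\pi_+\le E/4$. The left side equals $E+2(\pi_--\pi_+)\le E+(H-1)E/2$. □

**Lemma 2.** *Let $z\in\mathcal F^0$, $w(z)\ge\omega e>0$ and $\|a\|_\infty\le\delta\omega$. With $O(\log2H)$ Newton systems we either find $z^+\in\mathcal F^0$ with*
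$$\|w(z^+)-w(z)-a\|_\infty\le\delta\omega/8,$$
*or, after at most $2n$ more systems, find a witness.*

**Proof.** Scaling $x_i$ and $s_i$ by reciprocal factors, or all variables by a common factor, preserves witnesses. So assume $\omega=1$ and $x=s\ge e$.

For $x-\frac14e\le\sigma\le x+\frac54e$, let $\Phi(\sigma)$ solve (3) with $\xi=x$. Here $3/4\le\sigma_i/x_i\le9/4$ and $\sigma_ix_i\ge3/4$. By Lemma 1(ii), either $\Phi(\sigma)$ is a witness or
$$\|\Phi(\sigma)\|\le\sqrt{3nH}\,\delta\le\eta:=\frac1{16\sqrt n}. \tag{6}$$

Let $\|\sigma-x\|_\infty\le\eta$ and $\Phi(\sigma)=(u,v)$. Let $\zeta'=(u',v')\in\mathcal L$ solve $\sigma u'+xv'=e_i$. Its products are nonpositive outside $i$, so $u_i'v_i'\ge0$ by (2). Hence $0\le u_i'\le1/\sigma_i\le4/3$. Substitution in (3) shows that, for $-1/4\le\tau\le1$,
$$\Phi(\sigma+\tau e_i)=\Phi(\sigma)-\frac{\tau u_i}{1+\tau u_i'}\,\zeta'.$$
If (6) holds at $\sigma$ and at $\sigma+e_i$, the case $\tau=1$ gives $\|u_i\zeta'\|\le14\eta/3$. Therefore
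$$\|\Phi(\sigma+\tau e_i)-\Phi(\sigma)\|\le7\eta|\tau|\qquad(|\tau|\le1/4). \tag{7}$$

Set $v^0=0$ and $(u^l,v^l)=\Phi(s+v^{l-1})$, stopping with a witness if (6) fails. Pass from $s+v^{l-1}$ to $s+v^l$ one coordinate at a time. Each change has size at most $2\eta$, so (7) yields
$$\|v^{l+1}-v^l\|\le7\eta\|v^l-v^{l-1}\|_1\le\tfrac12\|v^l-v^{l-1}\|,$$
provided (6) holds at the $2n$ points used. We test whether $\|v^{l+1}-v^l\|\le\frac12\|v^l-v^{l-1}\|$. If not, we evaluate $\Phi$ at those points and obtain a witness.

Otherwise $z^+=z+(u^l,v^l)$ is positive, and
$$w(z^+)-w(z)-a=u^l(v^l-v^{l-1}).$$
The right side has norm at most $2^{1-l}\eta^2$, which is at most $\delta/8$ once $2^{l-1}\ge\sqrt H$. □

**Corollary 1.** *Let $z\in\mathcal F^0$, $w=w(z)$ and $\omega=\min_iw_i$. Suppose that either*

*(i) $t=\max\{w,\Gamma\omega e\}$, or*

*(ii) $t=\Gamma^{-13}\nu e$, where $\nu/\Gamma\le w_i\le\Gamma\nu$ for all $i$.*

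*Then $O(n\sqrt H\log^2(nH))$ Newton systems give a witness or a point $z'\in\mathcal F^0$ with $t/2\le w(z')\le2t$.*

**Proof.** Choose targets $w=t^0,\dots,t^m=t$ with $\|t^{j+1}-t^j\|_\infty\le\delta\tau_j/4$, where $\tau_j=\min_it_i^j$. In case (i), use $\max\{w,\tau e\}$ with $\tau$ growing geometrically from $\omega$ to $\Gamma\omega$. In case (ii), let $\tau$ grow to $\Gamma\nu$, and then shrink the target $\tau e$ geometrically. In both cases $m=O(\delta^{-1}\log\Gamma)$ suffices.

We maintain $\|w(z)-t^j\|_\infty\le\delta\tau_j/4$. Apply Lemma 2 with $\tau_j/2$ in place of $\omega$ and $a=t^{j+1}-w(z)$. The new error is at most $\delta\tau_j/16\le\delta\tau_{j+1}/4$. □

**Lemma 3.** *The corrector solves at most $2n(n+1)$ LPs and outputs $p\in\mathcal F^0$ with $w(p)\le256n^2\nu e$. If $\min_iw_i(p)<\nu/\Gamma$, one application of Corollary 1(i) produces a witness.*

**Proof.** In an update we have $\theta<1/(16n^2)$. The gap grows by at most
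$$\theta\langle z,p\rangle+\theta^2g(p)\le16n\theta\nu+n\theta^2W\le2\nu/n.$$
So through the first $n$ updates $g(z)\le4\nu$ and $z\in\mathcal B(z)$. By construction,
$$z'\le2np\qquad\text{for all }z'\in\mathcal B(z). \tag{8}$$
In particular $p>0$.

If the pair $i$ attains $W$ in an update, then afterwards $w_i(z)\ge\theta^2W=\nu/n^2$. The next $n$ updates keep $w_i(z)\ge\nu/(2n^2)$. Since $p\in\mathcal B(z)$, we then have $w_i(p)\le64\nu^2/w_i(z)\le128n^2\nu$, so $i$ cannot cause another update. Hence there are at most $n$ updates.

Now let $\omega=\min_iw_i(p)<\nu/\Gamma$. Corollary 1(i), applied to $p$, gives a witness or a point $z'$ with $g(z')\le512n^3\nu$ and $w(z')\ge\frac12\Gamma\omega e$. We claim that in the second case $z-z'$ is a witness, where $z$ is the corrector's last point.

If it is not, Lemma 1(i) gives $\langle z,z'\rangle\le4C\nu$ with $C=129n^3H$. Then $(1-1/C)z+z'/C\in\mathcal B(z)$, and (8) gives $z'\le2nCp$. At the pair attaining $\omega$ this means $\Gamma/2\le4n^2C^2$, which is false. □

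The next lemma takes the place of a bound on the bit length. Fix $\vartheta\in\mathbb R^r$ and an integer $D$, with $r,D\ge2$. Call a number *simple in $\vartheta$* if it equals $f(\vartheta)/h(\vartheta)$, where $f$ and $h$ are integer polynomials of degree at most $D$, each with absolute coefficient sum at most $2^D$, and $h(\vartheta)\ne0$.

**Lemma 4.** *If $\alpha_1,\dots,\alpha_m$ are simple in $\vartheta$, $\alpha_1\ge2$ and $\alpha_{j+1}\ge\alpha_j^2$, then $m=O(r\log(rD))$.*

**Proof.** For $J\subseteq\{1,\dots,m\}$ let $\alpha_J=\prod_{j\in J}\alpha_j$. By induction $\alpha_j\ge2\alpha_1\cdots\alpha_{j-1}$. Thus any two of the $2^m$ numbers $\alpha_J$ differ by a factor of at least two, and their $2^{2^m}$ subset sums are distinct.

Write $\alpha_j=f_j(\vartheta)/h_j(\vartheta)$ and $F_J=\prod_{j\in J}f_j\prod_{j\notin J}h_j$. The subset sums of the $F_J$ take distinct values at $\vartheta$, so they are distinct polynomials. Each has degree at most $mD$ and integer coefficients of size at most $2^{m+mD}$. Counting such polynomials gives
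$$2^m\le(m+mD+2)(mD+1)^r,$$
which implies the claim. □

An $n\times n$ determinant has degree $n$ and coefficient sum $n!$. In every use below, $r=O(n^2)$ and $D=O(n^3)$, so $m=O(n^2\log n)$.

Suppose that iterations $0,\dots,N$ pass Step 2. By Step 3, or by Corollary 1(ii) and (4),
$$\Delta_k:=\log_\Gamma(\nu_{k-1}/\nu_k)\ge12\qquad(1\le k\le N).$$
For $k\le l\le N$, Lemma 1(i) gives $z_i^lz^k_{\bar i}\le512n^3H\nu_k\le\Gamma^2z_i^kz^k_{\bar i}$. That is,
$$z^l\le\Gamma^2z^k. \tag{9}$$
Define
$$a_i^k=\log_\Gamma\max_{k\le l\le N}\big(z_i^l/z_i^N\big).$$
These numbers are nonnegative and nonincreasing in $k$. By (9),
$$a_i^k-2\le\log_\Gamma(z_i^k/z_i^N)\le a_i^k. \tag{10}$$

**Lemma 5.** *For each $1\le k\le N$ there is an index $i$ such that*

1. $a_i^{k-1}-a_i^k\ge\Delta_k/4$;
2. *$a_i^k<17$ if iteration $k$ calls the safeguard;*
3. *$a_i^k\le2\Delta_{k+1}$ if $k<N$.*

**Proof.** Choose $i\in J_k$ with the least $a_i^k$. Each complementary product of $z^k$ is at most $\Gamma^{2-\Delta_k}$ times that of $z^{k-1}$. By the choice of $J_k$, we get $z_i^k/z_i^{k-1}\le\Gamma^{1-\Delta_k/2}$. Now (10) gives $a_i^{k-1}-a_i^k\ge\Delta_k/2-3\ge\Delta_k/4$.

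By (9), $z^N$ is feasible for (5). By (10), the optimal value $V$ of (5) is at most $n\Gamma^{2-a_i^k}$. The minimizer $z$ satisfies
$$g(z)\le\Gamma^2\sum_{j\in J_k}z_jz^k_{\bar j}\le256n^2\Gamma^2\nu_kV.$$
Hence its rounding $y$ has $g(y)\le\Gamma^{5-a_i^k}\nu_k$. If $y$ is rejected, then $a_i^k<17$. If it is accepted and $k<N$, then $a_i^k\le\Delta_{k+1}+5$. Part 3 follows in both cases from $\Delta_{k+1}\ge12$. □

**Theorem 1.** *Algorithm 1 returns a vertex solving (1) or an $H$-witness after $O(n^3\log n)$ iterations. At most $12n+1$ iterations call the safeguard. The algorithm solves $O(n^5\log n)$ LPs and $O(n^2\sqrt H\log^2(nH))$ Newton systems.*

**Proof.** Let $h_k=\lfloor\log_2\Delta_k\rfloor$ and $\Sigma=\{h_1,\dots,h_N\}$. Since the $y^k$ are vertices, Cramer's rule shows that $\nu_{k-1}/\nu_k$ is simple in $(Q,R,b)$. Every second element of $\Sigma$ gives a sequence as in Lemma 4. So $|\Sigma|=O(n^2\log n)$.

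Consider the potential
$$\Psi_k=\sum_{i=1}^{2n}\sum_{j\in\Sigma}\min\{2^{-j-3}a_i^k,\,1\}\in[0,\,2n|\Sigma|].$$
Each term is nonincreasing in $k$. Let $1\le k<N$, take $i$ from Lemma 5, and let $j\in\Sigma$ satisfy $h_{k+1}\le j\le h_k$. Then $a_i^k\le2^{j+2}$ and $a_i^{k-1}-a_i^k\ge2^{j-2}$. So the term $(i,j)$ drops by at least $1/32$.

Let $r_k$ be the rank of $h_k$ in $\Sigma$. There are at least $r_k-r_{k+1}+1$ such values of $j$, and this is trivially true when $h_{k+1}>h_k$. Hence
$$32(\Psi_{k-1}-\Psi_k)\ge r_k-r_{k+1}+1.$$
Summing gives $N-1\le(64n+1)|\Sigma|=O(n^3\log n)$.

Now let $N$ be the last iteration that passes Step 2. Charge a safeguard call at $k\ge1$ to the index $i$ of Lemma 5. At the calls charged to $i$, the values $a_i^k$ lie in $[0,17)$ and decrease by at least $3$ each time. So each index is charged at most six times. Lemma 3 and Corollary 1 give the remaining counts. □

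The main result of this section needs no knowledge of $\chi$.

**Theorem 2.** *Given a point of $\mathcal F^0$, an exact solution of a sufficient HLCP is found with*
$$O\big(n^2\sqrt{1+\chi}\,\log^2(n+\chi)\big)$$
*Newton systems and $O(n^5\log n\,\log(2+\chi))$ LPs.*

**Proof.** Run Algorithm 1 with $H=1,4,16,\dots$ until it returns a solution. The last value is below $4(1+4\chi)$. Sum the bounds of Theorem 1. □

## 4. A rescaled predictor–corrector algorithm and convergence analysis

### 4.1. The rescaled algorithm

Call $d>0$ *$K$-admissible* if the problem rescaled by $d$ has no $K$-witness. Such a vector exists whenever $K>1+4\chi^*$.

A *cut* is an inequality $d_i/d_j\le c$ satisfied by all $K$-admissible vectors. We view it as an arc $i\to j$ of weight $c$. The weight of a path is the product of its arc weights. Least weights, and cycles of weight below one, can be found in $O(n^3)$ operations.

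**Algorithm 2.**
Input: $Q,R,b$. Find $\bar z\in\mathcal F$ by an LP, or report that $\mathcal F=\emptyset$. Set $K=1$, $\rho=4$ and $\varepsilon=1/2$, with no cuts.

**Step 1.** If the cuts contain a cycle of weight below one, delete all cuts, multiply $K$ by $4$ and set $\rho=4$. If $K\ge16^n$, enumerate the bases of $A$ and return a basic solution that solves (1).

**Step 2.** Let $\gamma$ be the least number, at least $2$, such that every path of cuts has weight at least $1/\gamma$. If $\gamma>\rho$, set $\rho=\gamma^2$. Temporarily add an arc of weight $\rho$ for every ordered pair. Let $c_{ij}$ be the least path weight from $i$ to $j$, with $c_{ii}=1$, and set
$$d_i=\prod_{l=1}^nc_{il}^{\lambda_l}.$$
Here $q$ is the power of two in $[n,2n)$, and the $\lambda_l\in\{1/q,2/q\}$ are fixed numbers summing to one.

**Step 3.** Run Algorithm 1 with $H=32n^5K$ on the problem with right-hand side $b+\varepsilon Ae$ and starting point $\bar z+\varepsilon e$, both rescaled by $d$. If it returns a witness, add the cut of Lemma 6 and go to Step 1.

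**Step 4.** Undo the rescaling and choose a basis of the returned vertex. Let $y(t)$ be its basic solution for the right-hand side $b+tAe$. If $y(0)$ solves (1), return it. Otherwise find $i$ and $t\in(0,\varepsilon]$ with $y_i(t)=0\ne y_i(0)$, set $\varepsilon=t^2$, and go to Step 3.

**Remark 1.** Step 2 is well defined. A cycle containing temporary arcs splits into such arcs, each followed by a possibly empty path of cuts. Since $\rho\ge\gamma$, its weight is at least one. The powers are computed by repeated square roots.

### 4.2. Complexity of Algorithm 2

We first show that a witness gives a cut whose weight is a simple number.

**Lemma 6.** *From an $H$-witness of the problem rescaled by $d$, one computes in $n^{O(1)}$ operations indices $i\ne j$ and a number $\beta>0$, simple in $(Q,R)$, such that*
$$\beta<\frac{16n^5}{H}\,\frac{d_i}{d_j},\qquad\text{and}\qquad \frac{d_i^*}{d_j^*}\le K\beta\ \text{ for every }K\text{-admissible }d^*.$$

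**Proof.** Let $\zeta=(u,v)\in\mathcal L$ be the witness in the original variables. Put $\pi=\sum_ld_l\max\{u_lv_l,0\}$, which is positive by (2). Some $i$ has $d_iu_iv_i<-H\pi/n$. Define
$$(\sigma_l,\xi_l)=\begin{cases}(|v_l|,|u_l|),&u_lv_l\ne0,\\ (\pi+d_lv_l^2,\ \pi+d_lu_l^2),&u_lv_l=0,\end{cases}\qquad a=\sigma u+\xi v.$$
Then $a_i=0$, and $d_la_l^2/(4\sigma_l\xi_l)\le\pi$ for all $l$.

The vector $\zeta$ is the sum of the solutions of (3) with right-hand sides $a_je_j$, $j\ne i$. The $i$th pair of each summand is a multiple of $(u_i,v_i)$, and one of the multipliers is at least $1/n$. Let $\zeta'=(u',v')$ be that summand and $j$ its index. Its products are nonpositive outside $j$, and $d_ju_j'v_j'\le\pi$. Therefore, using (2),
$$d_i|u_i'v_i'|>Hn^{-3}d_ju_j'v_j'>0. \tag{11}$$

Every vector of $\mathcal L$ is a sum of at most $2n$ support-minimal vectors of $\mathcal L$ whose nonzero entries agree with it in sign [13]. Gaussian elimination finds such a decomposition of $\zeta'$. Choose summands $(f,h)$ and $(f',h')$, possibly equal, with $|f_i|\ge|u_i'|/(2n)$ and $|h_i'|\ge|v_i'|/(2n)$. Put
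$$\beta=2\,\frac{|f_jh_j'|+|f_j'h_j|}{|f_ih_i'|}.$$
Then $\beta\le16n^2u_j'v_j'/|u_i'v_i'|$, and (11) gives the first inequality. Up to a common factor, the nonzero entries of a support-minimal vector are signed $n\times n$ minors of $A$. These factors cancel in $\beta$, so $\beta$ is simple.

For $\tau>0$, the only product of $(f,h)+\tau(f',h')$ that can be positive is the $j$th. The $i$th product is at most $-\tau|f_ih_i'|$. So every $K$-admissible $d^*$ satisfies
$$d_i^*|f_ih_i'|\le Kd_j^*\inf_{\tau>0}\frac{(|f_j|+\tau|f_j'|)(|h_j|+\tau|h_j'|)}{\tau}
=Kd_j^*\Big(\sqrt{|f_jh_j'|}+\sqrt{|f_j'h_j|}\Big)^2.$$
This gives the second inequality. Taking $d^*=e$ and $K=1+4\chi$ shows that $\beta>0$. □

**Lemma 7.** *Step 4 is well defined and is executed $O(n^2\log n)$ times.*

**Proof.** The vector $y(\varepsilon)$ is nonnegative and complementary. If some $y_i(0)<0$, then $y_i$ has a root in $(0,\varepsilon]$. If $y(0)\ge0$ is not complementary, then some $i$ has $y_i(\varepsilon)=0<y_i(0)$. In both cases the root $t$ is a ratio of two determinants, so $1/t$ is simple in $(Q,R,b)$. The first value of $1/t$ is at least $2$, and each later one is at least the square of its predecessor. Apply Lemma 4. □

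**Lemma 8.** *For each value of $K$, at most $O(n^7\log^2n)$ cuts are added.*

**Proof.** The values of $\gamma$ at which $\rho$ changes are simple in $(Q,R,K)$. Each exceeds the square of the previous one. By Lemma 4, $\rho$ takes $O(n^2\log n)$ values.

Fix $\rho$ and put $\Omega_{ij}=c_{ij}c_{ji}\ge1$. These numbers are simple in $(Q,R,K,\rho)$, and they do not increase as cuts are added. We have $c_{il}/c_{jl}\le c_{ij}$ for all $l$, and $c_{ii}/c_{ji}=c_{ij}/\Omega_{ij}$. Hence
$$d_i/d_j\le c_{ij}\,\Omega_{ij}^{-1/(2n)}.$$
By Lemma 6, a new cut $i\to j$ has weight $K\beta<d_i/(2d_j)$. Unless it is the last cut for this $\rho$, the new value $\Omega'_{ij}$ therefore satisfies
$$1\le\Omega_{ij}'\le\tfrac12\,\Omega_{ij}^{1-1/(2n)}.$$
So $\Omega_{ij}\ge2$ before each such cut, and $2n$ cuts on the same pair at least halve $\log\Omega_{ij}$. Lemma 4, applied in reverse order, allows $O(n^3\log n)$ cuts per pair. Multiply by the number of pairs and the number of values of $\rho$. □

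We can now state the main result of the paper.

**Theorem 3.** *For every sufficient pair $(Q,R)$ and every $b$, Algorithm 2 returns an exact solution of (1) or reports correctly that $\mathcal F=\emptyset$. It solves $O(n^{13}\log^3n)$ LPs and performs*
$$n^{O(1)}\sqrt{1+\chi^*}$$
*further operations.*

**Proof.** A cycle of cuts of weight below one shows that no $K$-admissible vector exists. So $K\le4(1+4\chi^*)$ throughout.

Suppose $\mathcal F\ne\emptyset$. By Theorem 1 and Lemmas 7 and 8, the algorithm would end with a basic solution that solves (1) even if the enumeration were omitted. Hence the enumeration succeeds whenever it is reached. It costs $O(4^nn^3)=O(n^3\sqrt K)$ operations and no LP.

Algorithm 1 is run only with $K<16^n$, that is, for at most $2n$ values of $K$. By Lemmas 7 and 8 there are $O(n^8\log^2n)$ runs. In each of them $\log(nH)=O(n)$. By Theorem 1, a run therefore solves $O(n^5\log n)$ LPs and performs $n^{O(1)}\sqrt K$ further operations. □

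Theorem 1 of the preprint [19] states that an LP with $m$ constraints and $n$ variables is solved exactly and deterministically in $O(nm^2+m^{50})$ operations. Only the following consequence relies on it.

**Corollary 2.** *With the LP algorithm of [19], every sufficient HLCP is solved exactly, or found infeasible, in $n^{O(1)}\sqrt{1+\chi^*}$ operations in total.*

## 5. A block variant and convergence analysis

### 5.1. The block variant

For $S\subseteq\{1,\dots,n\}$, let $z_S=(x_S,s_S)$. The *block handicap* $\chi_S$ is the least $\kappa\ge0$ such that
$$\pi_-(\zeta_S)\le(1+4\kappa)\pi_+(\zeta_S)\quad\text{for all }\zeta\in\mathcal L\text{ with }u_iv_i\le0\ (i\notin S).$$
Clearly $\chi_S\le\chi$, and the difference can be unbounded. By [4, Proposition 1.6] there are sufficient $3\times3$ matrices with arbitrarily large $\chi^*$. In a direct sum of such matrices, let $S_j$ collect the $j$th index of each summand. Then $\chi_{S_1}=\chi_{S_2}=\chi_{S_3}=0$ by (2).

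In this section we are given a partition $S_1,\dots,S_m$ of the indices and numbers $K\le H$ with
$$1+4\chi\le H,\qquad 1+4\chi_{S_j}\le K\quad(j=1,\dots,m). \tag{12}$$
Let $S=S_1$, and let $T$ be its complement. For $\sigma,\xi>0$, the *inner problem* is
$$Az=b,\qquad \sigma x_S+\xi s_S=a,\qquad z_T\ge0,\qquad x_Ts_T=0. \tag{13}$$
We change only the safeguard. It becomes an infeasible path-following method on $S$ of the usual kind (cf. [18]), with (13) in place of the Newton system.

### 5.2. Complexity of the block variant

**Lemma 9.** *If $\mathcal F\ne\emptyset$, then (13) is equivalent to a feasible HLCP in $z_T$ that satisfies (12) for the blocks $S_2,\dots,S_m$.*

**Proof.** Since (3) is nonsingular, the linear equations in (13) define an affine space of dimension $|T|$. Its directions have nonpositive products on $S$. By (2) it projects injectively to the variables $z_T$. Eliminating $z_S$ thus gives an HLCP, which inherits (12).

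Suppose that it is infeasible. By Farkas' lemma there is $y\in\mathcal L^\perp$ with $y_T\ge0$ and $y_S=(\lambda\sigma,\lambda\xi)$, where $\lambda\ne0$ because $\mathcal F\ne\emptyset$. For $i\in T$ put $\sigma_i=y_i+\epsilon$ and $\xi_i=y_{\bar i}+\epsilon$. Let $\zeta$ solve (3) with right-hand side $\lambda$ on $S$ and $0$ on $T$. Lemma 1(ii) gives $\zeta=O(\epsilon^{-1/2})$ as $\epsilon\downarrow0$. But
$$0=y^T\zeta=\|\lambda\|^2-\epsilon\sum_{i\in T}(u_i+v_i),$$
so $\lambda=0$, a contradiction. □

**Lemma 10.** *Let $p\in\mathcal F^0$ with $\nu/\Gamma\le w_i(p)\le256n^2\nu$ for all $i$. Then $O(nK^2\log\Gamma)$ inner problems give $z'\in\mathcal F$ with $g(z')\le\Gamma^{-13}\nu$.*

**Proof.** Scale as in Lemma 2 so that $p_i=p_{\bar i}$ and $\nu=\Gamma^{-8}$. Then $\Gamma^{-5}\le p_i\le\Gamma^{-3}$. Let $z^*$ solve (1). As in (9), $z^*\le\Gamma^2p\le e/\Gamma$.

All points $z$ below satisfy $Az=b$, $z_T\ge0$ and $x_Ts_T=0$, as does $z^*$. Their differences have nonpositive products on $T$, so they satisfy $\pi_-\le K\pi_+$ on $S$.

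For $0<\theta\le1$ put $\tilde x=x_S+\theta e$ and $\tilde s=s_S+\theta e$. With $\beta=1/(32K)$ we maintain
$$\tilde x,\tilde s>0,\qquad \|\tilde x\tilde s-\theta e\|\le\beta\theta. \tag{14}$$

To start, solve (13) with $x_S+s_S=0$. Lemma 1(ii), applied to $(z-z^*)_S$, gives $\|z_S\|\le2\sqrt{nK}/\Gamma$. For $\theta=1$ we have $\tilde x\tilde s-e=x_Ss_S$, so (14) holds.

Under (14), the $i$th product of $z-z^*$ is at most $4\theta-\theta(\tilde x_i+\tilde s_i)$ for $i\in S$. Thus $\pi_+\le4n\theta$ on $S$, and these products sum to at least $-4n(K-1)\theta$. It follows that
$$\|\tilde x\|_1+\|\tilde s\|_1\le4nK.$$
Let $\alpha=\beta/(4nK)$ and $\theta^+=(1-\alpha)\theta$. The next point solves the inner problem in which the change $(u,v)$ of $z_S$ satisfies
$$\tilde su+\tilde xv=\theta^+e-\tilde x\tilde s+\alpha\theta(\tilde x+\tilde s).$$
The right side has norm at most $3\beta\theta$. Write
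$$|(u,v)|^2=\sum_{i\in S}\Big(\frac{\tilde s_i}{\tilde x_i}u_i^2+\frac{\tilde x_i}{\tilde s_i}v_i^2\Big).$$
Lemma 1(ii) gives $|(u,v)|^2\le18K\beta^2\theta$. Also $|\alpha\theta(e,e)|^2\le2\beta^2\theta$. So the change $(\tilde u,\tilde v)=(u,v)-\alpha\theta(e,e)$ of $(\tilde x,\tilde s)$ satisfies
$$|(\tilde u,\tilde v)|^2\le32K\beta^2\theta=\beta\theta.$$
Each squared relative change is at most $2\beta<1$, which preserves positivity. The new products are $\theta^+e+\tilde u\tilde v$, and $\|\tilde u\tilde v\|\le\beta\theta/2\le\beta\theta^+$. Hence (14) persists.

After $O(nK^2\log\Gamma)$ steps we have $\theta\le\Gamma^{-27}$. Put $\tau=\Gamma^5\theta$ and $z'=(1-\tau)z+\tau p$. Since $z\ge-\theta e$, we have $z'\in\mathcal F$. Each product of $z-p$ is at most $1$, so $g(z-p)\ge-nH$. Also $g(z)\le3n\theta$. Therefore
$$g(z')=(1-\tau)g(z)+\tau g(p)-\tau(1-\tau)g(z-p)\le5nH\tau\le\Gamma^{-21}=\Gamma^{-13}\nu.\qquad\square$$

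**Theorem 4.** *Given a partition into $m$ blocks and bounds $K\le H$ satisfying (12), problem (1) is solved exactly, or found infeasible, with $(nK\log_2 2H)^{O(m)}$ LPs and operations.*

**Proof.** For $m=1$ use Theorem 3. For $m>1$, test feasibility and run Steps 3 and 4 of Algorithm 2 with $d=e$ and the given $H$. No witness can occur.

In the safeguard, replace Corollary 1(ii) by Lemma 10. The counts of iterations and safeguard calls in Theorem 1 use only that the safeguard returns a vertex of gap at most $\Gamma^{-12}\nu_k$. This still holds by (4). With Lemma 7, we therefore solve $O(n^4K^2\log n\,\log\Gamma)$ inner problems, and the remaining work is polynomial in $n$, $K$ and $\log\Gamma$. By Lemma 9, each inner problem has $m-1$ blocks and satisfies (12). Induction on $m$ completes the proof. □

## 6. Conclusions

In real arithmetic with square roots, a sufficient HLCP can be solved exactly with a number of LPs polynomial in $n$ alone and $n^{O(1)}\sqrt{1+\chi^*}$ further operations. This removes the factor $L$ from the bounds of [4,8,9], and it needs neither a starting point nor an estimate of the handicap. Under the block assumption (12), with $m$ and $K$ fixed, the dependence on the bound $H$ is polylogarithmic.

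The polynomials in $n$ have high degree, and we have made no numerical experiments. Whether the exponent $1/2$ can be lowered for all sufficient pairs remains open.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than simplex, in: Proc. 63rd IEEE FOCS, 2022.

[2] B. Cui, H. Li, X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465, 2026.

[3] D. Dadush, S. Huiberts, B. Natura, L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.

[4] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[5] T. Illés, M. Nagy, T. Terlaky, A polynomial path-following interior point algorithm for general linear complementarity problems, J. Global Optim. 47 (2010) 329–342.

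[6] N.K. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[7] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer, 1991.

[8] H. Liu, X. Liu, C. Liu, Mehrotra-type predictor–corrector algorithms for sufficient linear complementarity problem, Appl. Numer. Math. 62 (2012) 1685–1700.

[9] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[10] J. Miao, A quadratically convergent $O((1+\kappa)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, Math. Program. 69 (1995) 355–368.

[11] F.A. Potra, Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity, SIAM J. Optim. 24 (2014) 1–28.

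[12] T. Radzik, Newton's method for fractional combinatorial optimization, in: Proc. 33rd IEEE FOCS, 1992.

[13] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and Its Applications, Univ. North Carolina Press, 1969, pp. 104–127.

[14] V. Strassen, Polynomials with rational coefficients which are hard to compute, SIAM J. Comput. 3 (1974) 128–149.

[15] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.

[16] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[17] S.A. Vavasis, Y. Ye, A primal–dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996) 79–120.

[18] Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, SIAM J. Optim. 4 (1994) 208–227.

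[19] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390, 2026.

[20] Dimension-dependent best-iterate convergence of optimistic multiplicative weights, preprint, arXiv:2612.26146, 2026.
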